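# A Short Proof of the Restricted Isometry Property for Random Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed sensing applies to the estimation of sparse channels because the Toeplitz matrix generated by a random probe satisfies the restricted isometry property (RIP). Haupt, Bajwa, Raz, and Nowak established this for partial and full Toeplitz matrices, with bounded or Gaussian entries, using on the order of $S^2\log n$ effective observations for $S$-sparse vectors of length $n$. This paper derives all four of their RIP theorems for Toeplitz matrices from a single exponential moment. The error in each entry of the Gram matrix is measured against the energy of one column, and the same estimate, read on the diagonal, bounds that energy. No sum is split into independent parts, and no concentration inequality or eigenvalue theorem is invoked. The resulting constants are at least as good as the original ones in every case, and the dependence on the peak-to-average power ratio of a bounded probe improves from quadratic to linear.

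## I. Introduction

Compressed sensing (CS) seeks to reconstruct a sparse vector $\boldsymbol\beta\in\mathbb R^n$ from a short list of observations $\boldsymbol y=\boldsymbol X\boldsymbol\beta$. When $\boldsymbol\beta$ is the impulse response of a linear, time-invariant system, the observations are a convolution and $\boldsymbol X$ is a Toeplitz matrix. Each input sample then appears in many rows, so the theory of matrices with independent rows does not apply.

Haupt, Bajwa, Raz, and Nowak [1, Theorems 5–8] proved that random Toeplitz matrices are nevertheless suitable for CS. Their argument controls the Gram matrix entry by entry. Each off-diagonal entry is rearranged into two sums of independent terms, and four tail bounds then handle squares and products of bounded and Gaussian variables.

We keep the entrywise strategy and replace its probabilistic part. The terms of an inner product between two columns can be averaged out in reverse time order, because the last term always contains a sample that no earlier term involves. This costs a correction proportional to the energy of one of the columns. The key observation is that the same estimate holds when the two columns coincide, where it bounds its own correction. One calculation therefore covers the whole Gram matrix.

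We first recall the RIP. Section II describes the two observation models and gives a common formula for their Gram matrices. Section III states and proves the theorem. Section IV covers extensions, the origins of the ingredients, and a comparison with earlier proofs.

### A. Sparse Recovery and Restricted Isometries

A vector is called $S$-sparse if at most $S$ of its entries are nonzero. Logarithms are natural, a prime denotes transposition, and $\boldsymbol I$ is the identity matrix.

*Definition 1 (Restricted Isometry Property [2]):* Let $\delta\in(0,1)$. A matrix $\boldsymbol X$ with $n$ columns satisfies $RIP(S,\delta)$ if every $S$-sparse $\boldsymbol z\in\mathbb R^n$ obeys

$$\Big|\,\|\boldsymbol X\boldsymbol z\|_{\ell_2}^2-\|\boldsymbol z\|_{\ell_2}^2\Big|\le\delta\,\|\boldsymbol z\|_{\ell_2}^2 .$$

For example, $RIP(2S,\delta)$ with $\delta<\sqrt2-1$ ensures that $\ell_1$ minimization recovers every $S$-sparse vector [3]. The channel estimation guarantees of [1] likewise follow by combining RIP with known recovery results.

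## II. Toeplitz Matrices in Sparse Channel Estimation

Let a probe $x_1,\dots,x_p$ be sent through a channel with $n$ taps, and put $x_t=0$ for $t\notin\{1,\dots,p\}$. If guard intervals separate the probe from the data, the entire convolution can be used. After normalization, this gives the *full* Toeplitz matrix

$$X_{r,j}=\frac{x_{1+r-j}}{\sqrt p},\qquad 1\le r\le n+p-1,\quad 1\le j\le n. \tag{1}$$

Without guard intervals, one takes $p=n+k-1$ and keeps the $k$ outputs that depend on the probe alone. This gives the *partial* Toeplitz matrix

$$X_{r,j}=\frac{x_{n+r-j}}{\sqrt k},\qquad 1\le r\le k,\quad 1\le j\le n. \tag{2}$$

Let $T_j$ index the probe samples in column $j$, and let $\xi=|T_j|$. Thus $T_j=\{1,\dots,p\}$ and $\xi=p$ in (1), while $T_j=\{n+1-j,\dots,n+k-j\}$ and $\xi=k$ in (2). In both models, the row that has $x_t$ in column $j$ has $x_{t+j-i}$ in column $i$. The symmetric Gram matrix $\boldsymbol G=\boldsymbol X'\boldsymbol X$ is therefore given by

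$$G_{i,j}=\frac1\xi\sum_{t\in T_j}x_{t+j-i}\,x_t,\qquad i\le j. \tag{3}$$

We take $x_1,\dots,x_p$ to be independent copies of a random variable $x$ with mean zero and variance one, of either of the following types.

- *Bounded:* $x$ takes values in $R=[-\sqrt c,\sqrt c\,]$ for some $c\ge1$.
- *Gaussian:* $x\sim\mathcal N(0,1)$. In this case we set $R=\mathbb R$ and $c=1$.

These are exactly the ensembles of [1], where the factor $1/\sqrt\xi$ is absorbed into the probe.

## III. One Exponential Moment Yields RIP

We use the elementary inequality

$$e^{u-u^2}\le1+u,\qquad |u|\le 1/2. \tag{4}$$

It holds because $\log(1+u)-u+u^2$ vanishes at zero and its derivative, $u(1+2u)/(1+u)$, has the sign of $u$ for $|u|<1/2$.

The following lemma is the only place where the distribution of the probe enters.

*Lemma 1:* Let $|\lambda|\le1/(2c)$ and $F(v,w)=\exp(\lambda vw-c\lambda^2w^2)$. Then

$$\mathbb E\,[F(x,w)]\le1\quad\text{for each fixed }w\in R,\qquad\qquad \mathbb E\,[F(x,x)]\le e^{\lambda+c\lambda^2}. \tag{5}$$

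*Proof:* In the bounded case, let $v,w\in R$ and $u=\lambda vw$. Then $|u|\le1/2$ and $u^2\le c\lambda^2w^2$, so (4) gives

$$F(v,w)\le1+\lambda vw. \tag{6}$$

The two expectations are thus at most $1$ and $1+\lambda\le e^\lambda$.

In the Gaussian case, the standard normal density $\varphi$ satisfies

$$F(v,w)\,\varphi(v)\le e^{\lambda vw-\lambda^2w^2/2}\,\varphi(v)=\varphi(v-\lambda w).$$

Integrating over $v$, first with $w$ fixed and then with $w=v$, bounds the two expectations by $1$ and $1/(1-\lambda)$. The latter is at most $e^{\lambda+\lambda^2}$, by (4) with $u=-\lambda$. ■

We can now prove the main result, which contains Theorems 5–8 of [1].

*Theorem 1:* Let $\boldsymbol X$ be the full matrix (1) or the partial matrix (2), generated by a bounded or Gaussian probe, with $n\ge2$. For every integer $S\ge1$ and every $\delta\in(0,1)$,

$$\Pr\big(\boldsymbol X\text{ fails }RIP(S,\delta)\big)\le n(n+1)\exp\left(-\frac{\xi\delta^2}{16cS^2}\right). \tag{7}$$

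In particular, let $0<c_1<\delta^2/(16c)$ and $c_2=48c/(\delta^2-16cc_1)$. If $\xi\ge c_2S^2\log n$, then $RIP(S,\delta)$ holds with probability greater than $1-\exp(-c_1\xi/S^2)$.

*Proof:* Fix $i\le j$ and one of the two values $\lambda=\pm\delta/(4cS)$. By (3),

$$Z:=\exp\big(\xi\,[\lambda G_{i,j}-c\lambda^2G_{j,j}]\big)=\prod_{t\in T_j}F(x_{t+j-i},\,x_t).$$

We claim that

$$\mathbb E\,[Z]\le\exp\big(\xi\,[\lambda I_{i,j}+c\lambda^2]\big). \tag{8}$$

If $i=j$, the factors are independent, and the second bound in (5) gives (8). If $i<j$, consider the factor with the largest $t$. Its first argument $x_{t+j-i}$ is either a padding zero, which makes the factor at most $1$, or a sample that occurs nowhere else in the product. In the latter case, the average of the factor over that sample is at most $1$, by the first bound in (5). Either way, deleting the factor cannot decrease the expectation. Repeating this until no factor remains gives $\mathbb E[Z]\le1$, and hence (8).

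By (8) and Markov's inequality, outside an event of probability at most $e^{-\xi c\lambda^2}$ we have $Z\le\exp(\xi[\lambda I_{i,j}+2c\lambda^2])$, that is,

$$\lambda\,(G_{i,j}-I_{i,j})\le c\lambda^2\,(2+G_{j,j}).$$

There are $n(n+1)$ choices of the pair $i\le j$ and the sign of $\lambda$. So, outside an event whose probability is at most the right side of (7),

$$|G_{i,j}-I_{i,j}|\le\frac{\delta}{4S}\,(2+G_{j,j})\qquad\text{for all }i\le j. \tag{9}$$

Taking $i=j$ in (9) gives $G_{j,j}-1\le(2+G_{j,j})/4$, so $G_{j,j}\le2$. Substituting this back into (9) shows that every entry of $\boldsymbol G-\boldsymbol I$ has magnitude at most $\delta/S$. For $S$-sparse $\boldsymbol z$, the Cauchy–Schwarz inequality then yields

$$\Big|\,\|\boldsymbol X\boldsymbol z\|_{\ell_2}^2-\|\boldsymbol z\|_{\ell_2}^2\Big|=|\boldsymbol z'(\boldsymbol G-\boldsymbol I)\boldsymbol z|\le\frac\delta S\,\|\boldsymbol z\|_{\ell_1}^2\le\delta\,\|\boldsymbol z\|_{\ell_2}^2 .$$

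This proves (7). The last assertion follows because $n(n+1)<n^3$ and the condition on $\xi$ is equivalent to $3\log n\le\big(\delta^2/(16c)-c_1\big)\,\xi/S^2$. ■

*Remark 1:* For full matrices, [1] writes the hypothesis as an upper bound on the sparsity. In that form, ours reads $S\le c_2^{-1/2}\sqrt{p/\log n}$. Each of the four proofs in [1] arrives at a failure probability of the form $3n^2\exp(-\xi\delta^2/(KS^2))$. The values of $K$ compare as follows.

| Matrix and probe | Result in [1] | $K$ in [1] | $K$ in (7) |
|---|---|---|---|
| Partial, bounded | Theorem 5 | $32c^2$ | $16c$ |
| Full, bounded | Theorem 6 | $16c^2$ | $16c$ |
| Partial, Gaussian | Theorem 7 | $54$ | $16$ |
| Full, Gaussian | Theorem 8 | $36$ | $16$ |

*Remark 2:* For fixed $S$ and $\delta$, the order $\xi/c$ of the exponent cannot be improved. Let $c\ge2$, and let $x$ equal $\pm\sqrt c$ with probability $1/(2c)$ each and zero otherwise. RIP fails when the first column vanishes, and by (4) this has probability $(1-1/c)^\xi\ge e^{-3\xi/(2c)}$.

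## IV. Discussion

### A. Generalizations to Other Matrices and Dependent Probes

The proof does not require the elements of $T_j$ to be consecutive. Theorem 1 therefore holds for any fixed set of $k$ rows of a partial Toeplitz matrix, normalized by $1/\sqrt k$. Reversing the order of the columns gives the same results for Hankel matrices.

Partial circulant matrices, which are also discussed in [1], arise from (2) when $k\le n$ and indices are reduced modulo $n$ to $\{1,\dots,n\}$. For $i<j$, write $Z=Z_1Z_2$, where $Z_2$ collects the factors with $t+j-i>n$. Deleting factors in decreasing order of $t$ gives $\mathbb E[Z_1]\le1$, and deleting them in increasing order gives $\mathbb E[Z_2]\le1$. For $i=j$, the bound (8) is unchanged. In both cases, the Cauchy–Schwarz inequality bounds $\mathbb E[\sqrt Z]$ by the square root of the right side of (8). Applying Markov's inequality to $\sqrt Z$ then proves (7) with $32$ in place of $16$.

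Since the argument follows the time order of the probe, it also tolerates dependence among the samples themselves.

*Theorem 2:* The conclusions of Theorem 1 hold for every probe such that, almost surely for $1\le s\le p$,

$$|x_s|\le\sqrt c,\qquad\mathbb E\,[x_s\mid x_1,\dots,x_{s-1}]=0,\qquad\mathbb E\,[x_s^2\mid x_1,\dots,x_{s-1}]=1 .$$

*Proof:* By (6), the conditional mean of $F(x_s,x_t)$ given $x_1,\dots,x_{s-1}$ is at most $1$ when $t<s$, and at most $1+\lambda$ when $t=s$. Factors containing a padding zero are again at most $1$. Conditioning successively, from the last factor of $Z$ to the first, gives (8) for all $i\le j$. The rest of the proof of Theorem 1 uses only (8). ■

### B. Connections with Earlier Proofs

The closest work is [1], together with its precursor [4] for $\pm1$ probes. The theorem and the plan of bounding the Gram matrix entrywise come from those papers. Our last display is the standard coherence estimate, which they obtain from Geršgorin's theorem. Their probabilistic argument uses the splitting of dependent sums, two applications of Hoeffding's inequality, the chi-square bound of Laurent and Massart, and a Bernstein-type bound for Gaussian products. Lemma 1 and the estimate (8) replace all of these.

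Shortcuts are available in special cases. For $\pm1$ probes, the diagonal of $\boldsymbol G$ is constant and the products at a fixed nonzero lag are independent, a fact used in the study of peak sidelobe levels [5]. We claim no simplification for that case alone. For bounded probes, Azuma's inequality can replace the splitting, but it does not cover Gaussian probes. For Gaussian probes, Sanandaji, Vincent, and Wakin [6] give a route through the eigenvalues of the covariance of $\boldsymbol X\boldsymbol z$ and a covering argument. Rauhut [7] treats $\pm1$ probes and arbitrary row sets by decoupling and Khintchine's inequality, with an extra logarithmic factor.

All four cases also follow, up to constants, by applying the Hanson–Wright inequality to each entry of $\boldsymbol G$. That inequality contains the entire probabilistic difficulty, so the relevant comparison is with its proofs. Rudelson and Vershynin [8] use decoupling, comparison with a Gaussian form, diagonalization, and a separate estimate for the squares. Ziemann [9] replaces decoupling by successive conditioning, which we also use, and retains the other three steps. The recent preprint [10] sharpens the inequality through estimates on the joint Laplace transform of a sample and its square. Gaussian comparison and diagonalization are unnecessary here because the term that conditioning leaves behind is $G_{j,j}$, one of the quantities already being estimated.

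The individual devices in our proof are not new. Subtracting a conditional variance term in the exponent is the basic method for self-normalized martingales; see de la Peña, Klass, and Lai [11]. Bercu and Touati [12] apply it to autoregressive processes, and it is standard in system identification, where the normalizer is usually controlled by a separate concentration argument [13]. Inequality (4) is used to compare products with exponentials in, for example, [14]. The contribution of this paper is to use one factor $F$ at every lag, including lag zero, so that (9) controls its own normalizer and no second argument is needed.

### C. Limitations of Entrywise Bounds

The factor $S^2$ is inherent in the entrywise strategy. By the Welch bound [15], among $n\ge2k$ unit vectors in $\mathbb R^k$ there are two whose inner product has magnitude at least $1/\sqrt{2k}$. Entrywise accuracy $\delta/S$ thus forces $k$ to grow like $S^2$.

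Better scaling is known by deeper methods. For fixed $\delta$, Rauhut, Romberg, and Tropp [16] reduced the power of $S$ to $3/2$, and Krahmer, Mendelson, and Rauhut [17] showed that on the order of $S\log^2S\,\log^2n$ rows suffice. Banerjee, Gu, Sivakumar, and Wu [18] extended the latter approach to a class of dependent probes. These results rely on chaining, and the present argument does not recover them. Nor does it address the extension to general dependency graphs in [1, Theorem 9], which is not a statement about Toeplitz matrices.
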